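# A Polynomial Time Algorithm for Learning Sparse Nonlinear Diffusion Networks from One-Bit Time Series, with Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

*Dynamic Bayesian network (DBN) methods for genetic network reconstruction usually discretize the expression levels and then optimize a score. Even the global optimum can be the wrong network, because discretization destroys the Markov property. We show that the true network can still be learned from such data. We consider $n$ genes following a stochastic differential equation with at most $d$ regulators per gene, an unknown drift with bounded derivatives, and non-degenerate additive noise with unknown correlations. Only one bit is recorded for each gene, namely whether it exceeds an unknown threshold. Suppose that each regulation contributes a derivative of bounded order and size at least $\gamma$ at the thresholds. Then, for fixed $d$ and $\varepsilon>0$, our algorithm recovers the network exactly, with high probability, from $N=O(\gamma^{-2-\varepsilon}\log n)$ independent series with sub-Gaussian initial states, in time $O(n^{d+1}N)$. Each series has a bounded number of time points, at a small spacing independent of $n$. Undiscretized paths of bounded duration already require $\Omega(\gamma^{-2}\log n)$ series. For uniformly analytic drifts the condition at the thresholds can be removed, at the cost of a non-explicit dependence on the strength of the regulations.*

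## 1 Introduction

The dynamic Bayesian network (DBN) is a standard model for reconstructing gene regulatory networks from time series [FMR98, YSW+04]. In its usual form, each expression profile is reduced to a few levels, and each gene receives the parent set that best predicts its next level. Since there is no acyclicity constraint, the parent sets can be optimized one at a time. Dojer [Doj06] used this to find the optimal network under the MDL and BDe scores. Vinh, Chetty, Coppel and Wangikar [VCCW11] did so for the mutual information test (MIT) score of de Campos [dC06], with an algorithm named globalMIT. For a fixed max-fan-in, these algorithms run in polynomial time.

The object of interest, however, is the network that governs the continuous expression levels. In the experiments of [VCCW11], global optimization was nearly perfect on data drawn from a discrete DBN. It was less accurate on discretized linear dynamics, and every method tested did poorly on discretized nonlinear dynamics. More data need not help: Example 1 below has two genes, and its optimal DBN contains a false feedback loop at every sampling rate. We therefore ask whether discretized data allow the true network to be learned in polynomial time, and from far fewer samples than there are genes.

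Earlier guarantees concern either linear dynamics or richer observations. For Gaussian processes, the arcsine law [VM66] recovers correlations from signs. Düker, Lund and Pipiras [DLP23] use such relations to estimate a sparse latent Gaussian autoregression from discretized data. Bento, Ibrahimi and Montanari [BIM10] learn sparse linear stochastic differential equations from undiscretized paths. In fixed dimension, nonlinear drifts can be estimated from a fully observed path [NR20], and gradient drifts are determined by the transition densities outside a region [AM04]. For a single variable watched in continuous time, Krein's theory of strings relates the diffusion to the lengths of its excursions from a level [KW82]. We know of no published finite-sample guarantee for a nonlinear network seen only through thresholds.

In this work we give such a guarantee, for sparse smooth systems driven by additive Brownian noise. We assume neither a parametric form, nor stationarity, nor faithfulness. A gene may regulate any number of others, and the noises of all genes may be correlated. We do assume that each regulation is visible in a derivative of the drift at the thresholds, with size at least $\gamma$. The algorithm, named signScan, has the same order of running time as an exhaustive DBN search. It needs $O(\gamma^{-2-\varepsilon}\log n)$ short, finely sampled series. In its dependence on $n$ and $\gamma$, this is within a factor $\gamma^{-\varepsilon}$ of the best possible with undiscretized data.

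The main step is a construction of fixed signed counts of bit patterns. To any prescribed order in the sampling interval, these counts reproduce the moments needed for a local regression on the hidden continuous levels. Matching iterated integrals in this way is borrowed from cubature on Wiener space [LV04], and the algebra uses Lazard elimination [Reu93]. What is new is that sign patterns suffice for the matching. Tests of local dependence on short time windows were used for discrete dynamics in [GMM24], and checking a candidate neighborhood against other small sets goes back at least to [BMS13].

The paper is organized as follows. Section 2 describes the model and shows why the DBN score fails on it. Section 3 presents the algorithm, its analysis and the lower bounds. Section 4 concludes.

## 2 Dynamic Bayesian Networks on Discretized Continuous Dynamics

Let $X(t)=(X_1(t),\dots,X_n(t))$ be the expression levels, with

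$$dX_i=b_i(X)\,dt+dW_i,\qquad i=1,\dots,n. \tag{1}$$

Here $W$ is a Brownian motion independent of $X(0)$, and its covariance matrix $\Sigma$ has unit diagonal. The parent set $\mathbf{Pa}_i$ consists of the genes $j\ne i$ on which $b_i$ depends. Self-regulation is allowed but is not reported. We observe only the bits $Y_i(t)=\operatorname{sgn}X_i(t)$, at finitely many times. Any finer discretization contains such bits.

Zero thresholds and unit variances are a normalization. Suppose that gene $i$ has level $x_i$, threshold $\vartheta_i$ and a smooth noise amplitude $\sigma_i(x_i)>0$. By Itô's formula, the variables $X_i=\int_{\vartheta_i}^{x_i}dz/\sigma_i(z)$ have unit noise, the same parents and the same bits. Our assumptions refer to these variables. The learner need not know $\vartheta_i$, $\sigma_i$ or $\Sigma$.

Under MIT, a parent set is scored by its empirical mutual information with the next value of the child, multiplied by twice the sample size. A penalty is subtracted which, at a fixed significance level, does not grow with the sample size.

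**Example 1:** Take $b_1=-x_1$, $b_2=x_1-x_2$ and $\Sigma=I$, in the stationary state. The only edge is $1\to2$. The correlation of $X_1(t)$ and $X_2(t)$ is $s=1/\sqrt6$. Their correlations with $X_1(t+h)$ are $r=e^{-h}$ and $rs$. The corresponding bits have correlations $g(s)$, $g(r)$ and $g(rs)$, where $g=\frac2\pi\arcsin$.

If $Y_1(t+h)$ were independent of $Y_2(t)$ given $Y_1(t)$, sign symmetry would give $g(rs)=g(r)g(s)$. But $g$ is the generating function of a non-constant random integer $J$, and $\mathbb E[r^Js^J]>\mathbb E[r^J]\,\mathbb E[s^J]$. The conditional mutual information is thus positive. For every $h>0$, the MIT-optimal network therefore contains the false edge $2\to1$ once the sample is large enough.

**Example 2:** Some restriction on the noise is unavoidable. Take $b_1=-x_1$, $b_2=-x_2$ and $\Sigma=I$. The variable $\tilde X_2=e^{X_1}X_2$ has the same bits as $X_2$, and

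$$d\tilde X_2=-(\tfrac12+X_1)\tilde X_2\,dt+\tilde X_2\,dW_1+e^{X_1}dW_2 .$$

So the bits do not determine the network if the noise may depend arbitrarily on other genes. The same substitution shows that they do not determine it in the absence of noise.

## 3 Exact Structure Learning in Polynomial Time from One-Bit Data

The data consist of $N$ series, each following (1). We make five assumptions.

**Assumption 1.** *(sparsity)* $|\mathbf{Pa}_i|\le d$ for all $i$, where $1\le d<n$.

**Assumption 2.** *(smoothness)* Each $b_i$ is smooth, $|b_i(0)|\le L_0$, and its partial derivatives of order $r\ge1$ are bounded by $L_r$. We write $\mathbf L=(L_0,L_1,\dots)$.

**Assumption 3.** *(non-degenerate noise)* Every principal submatrix of $\Sigma$ of order at most $2d+1$ has eigenvalues at least $\lambda>0$.

**Assumption 4.** *(initial states)* The series are independent, and each satisfies $\mathbb E\exp(X_j(0)^2/R^2)\le2$ for all $j$.

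**Assumption 5.** *(detectability)* For each $j\in\mathbf{Pa}_i$ there is a multi-index $\alpha$ with $|\alpha|\le k$, $\alpha_j\ge1$ and $|\partial^\alpha b_i(0)|\ge\gamma$. Here $0<\gamma\le1$.

The initial laws are unknown and may differ between series. With $k=1$, Assumption 5 says that each regulation has slope at least $\gamma$ in absolute value at the thresholds. Larger $k$ admits purely combinatorial effects, such as $\tanh x_1\tanh x_2$.

Fix $\varepsilon\in(0,1]$ and put

$$\nu=2d+k+2,\qquad K=\nu+\lceil 2\nu/\varepsilon\rceil .$$

The letters $c,C$ denote positive constants that depend only on $d,k,\varepsilon,\mathbf L,\lambda,R$, and never on $n$ or $\gamma$.

We shall twice use a standard *conditioning rule* from filtering theory [BC09, Chapter 3]. Let $B,B'$ be independent Brownian motions in a common filtration. Let $\mathcal G$ be generated by $B$ and the initial $\sigma$-field, and let $f$ be adapted and square integrable. Then

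$$\mathbb E\Big[\int f\,dB'\,\Big|\,\mathcal G\Big]=0,\qquad \mathbb E\Big[\int f\,dB\,\Big|\,\mathcal G\Big]=\int\mathbb E[f\mid\mathcal G]\,dB .$$

### 3.1 Sign tests and their symbols

Let $B=(B_1,\dots,B_m)$ be a Brownian motion with unit variances and correlation matrix $\Gamma$, and put $B_0(t)=t$. For a word $w=w_1\cdots w_p$ over $\{0,\dots,m\}$, define the iterated Itô integral

$$I_w(t)=\int_{0<t_1<\dots<t_p<t}dB_{w_1}(t_1)\cdots dB_{w_p}(t_p),\qquad I_\emptyset=1 .$$

The *weight* $|w|$ is the length of $w$, with each letter $0$ counted twice.

Let $\mathcal A_m$ be the algebra of real polynomials in non-commuting variables $a_0,\dots,a_m$ and central variables $\xi_1,\dots,\xi_m$, with all terms of weight above $K$ set to zero. Here $a_0$ has weight 2 and every other variable has weight 1. The monomials $\xi^\beta a_w$ with $|\beta|+|w|\le K$ form a finite basis. The process $S_t=\sum_wI_w(t)a_w$ is the solution of

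$$dS=S\sum_{l=0}^m a_l\,dB_l,\qquad S_0=1 .$$

A *test* of rational length $T>0$ is a real function $\Phi$ of a path $x:[0,T]\to\mathbb R$ with two properties. It depends only on the signs of $x$ at finitely many rational times, and it vanishes when these signs are all equal. Its *symbol* is

$$\operatorname{sym}\Phi=\int_{\mathbb R}\mathbb E\big[\Phi(u+B)\,e^{u\xi}S_T\big]\,du\ \in\mathcal A_1 ,$$

where $m=1$ and $\xi=\xi_1$. The integral converges because $\Phi(u+B)\ne0$ forces $|u|\le\sup|B|$. A *probe* is a finite formal sum of tests, possibly of different lengths. Its symbol is the sum of their symbols.

Proposition 4 will show that the symbol lists the coefficients in the short-time expansion of a test's expectation. The next result lets us isolate the terms that we want.

**Proposition 1.** *For $0\le r\le k$ there are probes $\Psi_r,\Psi_r'$, with integer lengths and times and depending only on $r$ and $K$, such that*

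$$\operatorname{sym}\Psi_r=\xi^r,\qquad \operatorname{sym}\Psi'_r=\xi^ra_1 .$$

*Proof.* Let $\mathcal S\subseteq\mathcal A_1$ be the space of symbols of probes. It is finite dimensional, hence closed. We show that $\mathcal S=\mathcal A_1$.

*Step 1: a pathwise formula.* Put

$$Z=\xi-a_1,\qquad H_0=a_0-\tfrac12a_1^2,\qquad H_{r+1}=\frac{a_1H_r-H_ra_1}{r+1}.$$

Then $H_r$ has weight $r+2$, and $e^{za_1}H_0e^{-za_1}=\sum_rz^rH_r$ for real $z$. For a continuous path $x$ on $[0,T]$, let $G(x)=G_T$, where

$$\dot G_t=G_t\sum_r x_t^rH_r,\qquad G_0=1 .$$

If $x=u+B$, Itô's formula gives $d(G_te^{x_ta_1})=G_te^{x_ta_1}(a_0\,dt+a_1\,dB)$. Hence

$$e^{u\xi}S_T=F(x):=e^{x_0Z}\,G(x)\,e^{x_Ta_1}. \tag{2}$$

The map $F$ is continuous and of polynomial growth in the supremum norm. The map $G$ turns concatenation of paths into multiplication.

*Step 2: forcing the path through zero.* Fix rational times $0<t_1<\dots<t_p<T$, with $p\ge1$. Let $\chi$ be a product of signs at other rational times. For small rational $\delta>0$, consider the test

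$$\Phi_\delta=\chi\prod_{q=1}^p\sqrt{\frac{\pi}{2\delta}}\;\mathbf 1\{x_{t_q}x_{t_q+\delta}<0\}.$$

Let $\varphi_t$ be the $N(0,t)$ density. When $u$ has Lebesgue measure, the $2p$ values in the indicators have joint density

$$\prod_{q\le p}\varphi_\delta(x_{t_q+\delta}-x_{t_q})\prod_{q<p}\varphi_{t_{q+1}-t_q-\delta}(x_{t_{q+1}}-x_{t_q+\delta}).$$

The function $\sqrt{\pi/(2\delta)}\,\mathbf 1\{zz'<0\}\varphi_\delta(z'-z)$ is a probability density on $\mathbb R^2$. It has Gaussian tails and concentrates at the origin as $\delta\to0$. Given the $2p$ values, the path consists of Brownian bridges and two free ends. So $\operatorname{sym}\Phi_\delta$ converges to a positive multiple of $\mathbb E[\chi F(x)]$, where $x$ is now made of independent pieces:

- an opening piece, which is a time-reversed Brownian motion ending at 0;
- $p-1$ Brownian bridges from 0 to 0;
- a closing piece, which is a Brownian motion starting at 0.

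By (2), $\mathcal S$ therefore contains every product of one opening factor $\mathbb E[\chi e^{x_0Z}G(x)]$, any number of bridge factors $\mathbb E[\chi G(x)]$, and one closing factor $\mathbb E[\chi G(x)e^{x_Ta_1}]$. Each piece has its own length and its own product of signs $\chi$.

Stretching the time of one piece by a rational factor $\tau$ multiplies the weight-$s$ component of its factor by $\tau^{s/2}$. By interpolation in $\sqrt\tau$, the product stays in $\mathcal S$ when each factor is replaced by any one of its homogeneous components.

*Step 3: triangularity.* Take pieces of length 1, and let $\mathcal H$ be the algebra generated by $1,H_0,H_1,\dots$. With $\chi=(\operatorname{sgn}x_{1/2})^r$, the weight-$(r+2)$ component of the bridge factor is

$$\kappa_rH_r+(\text{a polynomial in }H_0,\dots,H_{r-1}),\qquad \kappa_r=\int_0^1\mathbb E[\chi x_t^r]\,dt .$$

Clearly $\kappa_r>0$ for even $r$. For odd $r$ and $0<t<1$, the positive correlation of $x_t$ and $x_{1/2}$ makes $\mathbb E[x_t^r\mid x_{1/2}]$ a nonzero odd polynomial with non-negative coefficients. So again $\kappa_r>0$. By induction on $r$, products of bridge components, including the empty product, span $\mathcal H$.

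Next take $\chi=(\operatorname{sgn}x_1)^r$ in the closing factor and $\chi=(\operatorname{sgn}x_0)^r$ in the opening factor. With $\kappa_r'=\mathbb E|B(1)|^r/r!>0$, their weight-$r$ components satisfy

$$F_r^{\rm cl}\in\kappa'_ra_1^r+\sum_{s<r}\mathcal Ha_1^s,\qquad F_r^{\rm op}\in\kappa_r'Z^r+\sum_{s<r}Z^s\mathcal H .$$

Induction on $r$ gives $\sum_r\mathcal HF_r^{\rm cl}=\sum_r\mathcal Ha_1^r$. Call this space $\mathcal F$. By Step 2, $F_r^{\rm op}\mathcal F\subseteq\mathcal S$. Since $\mathcal H\mathcal F\subseteq\mathcal F$, a second induction gives $Z^r\mathcal F\subseteq\mathcal S$ for all $r$.

The recursion defining $H_r$ shows that $a_1\mathcal F\subseteq\mathcal F$. As $a_0=H_0+\frac12a_1^2$, the space $\mathcal F$ contains every $a_w$. Finally $\xi=Z+a_1$, and $Z$ commutes with $a_1$. Thus every $\xi^ra_w$ lies in $\mathcal S$.

*Step 4: integer times.* Stretching time by $\tau$ multiplies the weight-$s$ component of a symbol by $\tau^{(s+1)/2}$. The required symbols are homogeneous, so we may clear all denominators and renormalize. $\square$

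We examine several genes one after another. Given tests $\Phi_1,\dots,\Phi_m$ of lengths $T_1,\dots,T_m$, put $s_0=0$ and $s_l=T_1+\dots+T_l$. For an $m$-dimensional path $x$, define

$$\Phi(x)=(\Phi_1\otimes\dots\otimes\Phi_m)(x)=\prod_{l=1}^m\Phi_l\big(x_l(s_{l-1}+\cdot)\big),$$

$$\operatorname{sym}\Phi=\int_{\mathbb R^m}\mathbb E\big[\Phi(y+B)\,e^{y\cdot\xi}S_{s_m}\big]\,dy\ \in\mathcal A_m .$$

Both definitions extend multilinearly to probes. Because the time slots do not overlap, the same probes will work for every correlation matrix.

**Proposition 2.** *There are weight-preserving algebra homomorphisms $\pi_l:\mathcal A_1\to\mathcal A_m$, depending only on $\Gamma$, such that*

$$\operatorname{sym}(\Phi_1\otimes\dots\otimes\Phi_m)=\pi_1(\operatorname{sym}\Phi_1)\cdots\pi_m(\operatorname{sym}\Phi_m).$$

*They satisfy $\pi_l(\xi)=\xi_l$ and $\pi_m(a_1)=\sum_{r=1}^m\Gamma_{mr}a_r$.*

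*Proof.* Substitute $u_l=y_l+B_l(s_{l-1})$ in the Lebesgue integral. Then

$$y\cdot\xi=\sum_l\Big(u_l\xi_l-\sum_{r>l}\xi_r\big(B_r(s_l)-B_r(s_{l-1})\big)\Big).$$

Also, $S_{s_m}$ is the ordered product of the corresponding series over the slots $[s_{l-1},s_l]$. Increments in different slots are independent, so the symbol is an ordered product whose $l$-th factor is

$$\int\mathbb E\big[\Phi_l(u+B_l)\,e^{u\xi_l}U_{T_l}\big]\,du,\qquad U_t=\exp\Big(-\sum_{r>l}\xi_rB_r(t)\Big)S_t .$$

By Itô's formula, $dU=U\big(\tilde a_0\,dt+\sum_{r\ge1}\tilde a_r\,dB_r\big)$, where

$$\tilde a_r=a_r-\mathbf 1\{r>l\}\,\xi_r,\qquad \tilde a_0=a_0+\frac12\sum_{r,s>l}\Gamma_{rs}\xi_r\xi_s-\sum_{r>l}\sum_{s\ge1}\Gamma_{rs}\xi_ra_s .$$

The processes $B_r-\Gamma_{lr}B_l$ are independent of $B_l$. By the conditioning rule, $\bar U=\mathbb E[U\mid B_l]$ solves

$$d\bar U=\bar U\Big(\tilde a_0\,dt+\sum_{r\ge1}\Gamma_{lr}\tilde a_r\,dB_l\Big).$$

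Define $\pi_l$ by $\xi\mapsto\xi_l$, $a_0\mapsto\tilde a_0$ and $a_1\mapsto\sum_{r\ge1}\Gamma_{lr}\tilde a_r$. Then $\bar U$ is the image under $\pi_l$ of the one-dimensional series $S$ of $B_l$. The $l$-th factor is therefore $\pi_l(\operatorname{sym}\Phi_l)$. $\square$

For $\alpha\in\mathbb N^m$ with $|\alpha|\le k$, put $\Psi_\alpha=\Psi_{\alpha_1}\otimes\dots\otimes\Psi_{\alpha_m}$. Let $\Psi'_\alpha$ be the same product with last factor $\Psi'_{\alpha_m}$. By Propositions 1 and 2,

$$\operatorname{sym}\Psi_\alpha=\xi^\alpha,\qquad \operatorname{sym}\Psi'_\alpha=\xi^\alpha\sum_{r=1}^m\Gamma_{mr}a_r. \tag{3}$$

### 3.2 From symbols to expectations

In this subsection we consider one series under Assumptions 1–4. Fix an ordered set $A$ of $m\le2d+1$ genes, relabeled $1,\dots,m$, and let $\Gamma=\Sigma_{AA}$. The estimates must not depend on the number of other genes.

We first separate the noises. For $j\notin A$, replace $X_j$ by $X_j-\Sigma_{jA}\Gamma^{-1}X_A$. The row vector $\Sigma_{jA}\Gamma^{-1}$ has norm at most $\lambda^{-1/2}$. In the new coordinates, the noises outside $A$ are independent of $W_A$ and have variances at most 1. Each drift depends on at most $C$ coordinates, and Assumptions 2 and 4 hold with new constants. The variables $X_A$ and $b_A(X)$ are unchanged. We keep the old notation.

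Gronwall's inequality, applied to $\max_j\|X_j(t)\|_{L^s}$, gives

$$\|X_j(t)\|_{L^s}\le C\sqrt s\qquad(s\ge2,\ t\le2). \tag{4}$$

The same bound holds if the drifts of the genes in $A$ are switched off after time 1.

Let $\mathcal D_0$ be the generator of $X$. Put $\mu=\Gamma^{-1}b_A$ and $\mathcal D_lf=\partial_lf+\mu_lf$ for $1\le l\le m$. For a word $w$ of weight at most $K+2$, let

$$f_w=\mathcal D_{w_1}\cdots\mathcal D_{w_p}1 .$$

By induction on $p$, the function $f_w$ depends on at most $C$ coordinates. It and its derivatives of any fixed order grow at most polynomially in these coordinates, with constants independent of $n$.

**Proposition 3.** *For $f=f_w$, the signed measure $\mathbb E[f(X(1));X_A(1)\in du]$ has a smooth density $\rho_f$. Its derivatives of order at most $K+1$ are bounded by $C$. Moreover, the density $\rho_1$ of $X_A(1)$ satisfies $\rho_1(0)\ge c$.*

*Proof.* We use Bismut's method of shifting the path [Bis81]. For $v\in\mathbb R^m$ and $t\le1$, put $X^v_A(t)=X_A(t)+tv$. For $j\notin A$, let

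$$X_j^v(t)=X_j(0)+W_j(t)+\int_0^tb_j(X^v(s))\,ds .$$

Differentiate these equations in $v$. Each $b_j$ has at most $C$ arguments and bounded derivatives. Gronwall's inequality and induction on $|\beta|$ therefore give $\max_j|\partial_v^\beta X_j^v(t)|\le C_\beta$ for $|\beta|\ge1$.

Put $\theta^v=v+b_A(X)-b_A(X^v)$ and

$$\Lambda(v)=-\int_0^1\Gamma^{-1}\theta^v\cdot dW_A-\frac12\int_0^1\theta^v\cdot\Gamma^{-1}\theta^v\,dt .$$

On bounded sets of $v$, the process $\theta^v$ and all its $v$-derivatives have deterministic bounds. So $\Lambda$ has a smooth version, which may be differentiated under the integrals [Kun90]. On such sets, all moments of $\Lambda$, of its derivatives and of $e^{\Lambda}$ are bounded independently of $n$.

The process $X^v$ solves (1) with $W_A$ replaced by $W_A+\int\theta^vdt$. By Girsanov's theorem, it has the law of $X$ under the weight $e^{\Lambda(v)}$. Hence the Fourier transform $\phi$ of our signed measure satisfies

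$$e^{-\mathrm i\zeta\cdot v}\phi(\zeta)=\mathbb E\big[e^{\mathrm i\zeta\cdot X_A(1)}f(X^v(1))\,e^{\Lambda(v)}\big].$$

Differentiating at $v=0$ and using (4) gives $|\zeta^\beta\phi(\zeta)|\le C_\beta$ for every $\beta$. Fourier inversion proves the upper bounds.

For the lower bound, use (4) to choose $R'\le C$ with $\mathbb P(|X_A(1)|_\infty\le R')\ge3/4$. Let $V=[-R'-1,R'+1]^m$. The Sobolev embedding gives $\mathbb E\sup_V|\Lambda|\le C_1$. With probability at least $1/2$, both $|X_A(1)|_\infty\le R'$ and $\sup_V|\Lambda|\le4C_1$ hold. For every Borel set $E\subseteq[-1,1]^m$,

$$|V|\;\mathbb P(X_A(1)\in E)=\mathbb E\int_V\mathbf 1\{X_A(1)+v\in E\}\,e^{\Lambda(v)}dv\ \ge\ \tfrac12e^{-4C_1}|E| .$$

Thus $\rho_1(0)\ge c$. $\square$

For a product of tests $\Phi$, write $\Phi^h$ for its value on the path $t\mapsto X_A(1+ht)$. This is a function of the bits. Let $\Phi_{\beta,w}$ be the coefficient of $\xi^\beta a_w$ in $\operatorname{sym}\Phi$.

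**Proposition 4.** *For $0<h\le c$,*

$$\Big|\,\mathbb E\,\Phi^h-\sum_{|\beta|+|w|\le K}h^{(m+|\beta|+|w|)/2}\;\Phi_{\beta,w}\;\partial^\beta\rho_{f_w}(0)\Big|\le Ch^{(K+1)/2}.$$

*Here the constants may also depend on the tests.*

*Proof.* Let $T$ be the total length of $\Phi$. Let $\tilde X$ start from $X(1)$ and evolve with the drifts in $A$ switched off. Thus $\tilde X_A(t)=X_A(1)+B(t)$, with $B$ independent of $X(1)$. Put

$$M_t=\exp\Big(\int_0^t\mu(\tilde X)\cdot dB-\tfrac12V_t\Big),\qquad V_t=\int_0^t(\mu\cdot\Gamma\mu)(\tilde X)\,ds .$$

By (4) and Jensen's inequality, $\mathbb Ee^{28V_t}\le C$ for $t\le c$. The Cauchy–Schwarz inequality gives $\mathbb EM_t^4\le(\mathbb Ee^{28V_t})^{1/2}\le C$. With (4), this yields $\|M_tf_w(\tilde X(t))\|_{L^2}\le C$. By Girsanov's theorem,

$$\mathbb E\,\Phi^h=\mathbb E\big[\Phi\big(X_A(1)+B(h\,\cdot)\big)M_{hT}\big]. \tag{5}$$

Itô's formula gives

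$$d\big(Mf(\tilde X)\big)=M\sum_{l=0}^m(\mathcal D_lf)(\tilde X)\,dB_l+M\sum_{j\notin A}\partial_jf(\tilde X)\,dW_j .$$

Let $J_f(t)=\mathbb E[M_tf(\tilde X(t))\mid X(1),B]$. By the conditioning rule,

$$J_f(t)=f(X(1))+\sum_{l=0}^m\int_0^tJ_{\mathcal D_lf}\,dB_l .$$

Start from $f=1$ and iterate, stopping in each term when its word first has weight above $K$. This gives

$$J_1(t)=\sum_{|w|\le K}f_w(X(1))\,I_w(t)+\mathrm{Rem}(t).$$

The remainder is a sum of at most $C$ iterated integrals of weight $K+1$ or $K+2$, with integrands bounded in $L^2$. Hence $\|\mathrm{Rem}(hT)\|_{L^2}\le Ch^{(K+1)/2}$.

Insert this in (5). Signs are unchanged by positive scaling, so Brownian scaling gives

$$\mathbb E\,\Phi^h=\sum_{|w|\le K}h^{(m+|w|)/2}\int\rho_{f_w}(\sqrt h\,y)\;\mathbb E\big[\Phi(y+B)I_w(T)\big]\,dy+O(h^{(K+1)/2}).$$

The expectation in the integrand is at most $Ce^{-c|y|^2}$ in absolute value, since every coordinate must change sign. Expand $\rho_{f_w}$ at 0 to order $K-|w|$, bounding the error by Proposition 3. The claim follows because

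$$\Phi_{\beta,w}=\int\frac{y^\beta}{\beta!}\,\mathbb E[\Phi(y+B)I_w(T)]\,dy .\qquad\square$$

We have $f_\emptyset=1$. For one-letter words, $\sum_r\Gamma_{mr}f_r=(\Gamma\mu)_m=b_m$. So (3) and Proposition 4 give

$$\begin{aligned}\mathbb E\,\Psi_\alpha^h&=h^{(m+|\alpha|)/2}\,\partial^\alpha\rho_1(0)+O(h^{(K+1)/2}),\\ \mathbb E\,\Psi_\alpha'^{\,h}&=h^{(m+|\alpha|+1)/2}\,\partial^\alpha\rho_{b_m}(0)+O(h^{(K+1)/2}).\end{aligned} \tag{6}$$

The quotient $\rho_{b_m}/\rho_1$ is the regression of the drift of the last gene on the continuous levels $X_A$. Thus (6) gives the Taylor coefficients of this regression from the bits alone.

### 3.3 The signScan algorithm

Let $Q$ be $2d+1$ times the largest length of a test in the probes of Proposition 1. It depends only on $d,k,\varepsilon$. Each series is recorded at the times $1,1+h,\dots,1+Qh$. The probes are fixed finite tables, and we count arithmetic operations at unit cost.

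For a gene $i$ and a set $\mathbf U$ of at most $2d$ other genes, the procedure $\mathrm{Prune}_i(\mathbf U)$ works as follows.

1. Let $A$ list $\mathbf U$ in increasing order, followed by $i$, and put $m=|A|$.
2. For $|\alpha|\le k$, let $\hat p_\alpha$ and $\hat q_\alpha$ be the averages over the $N$ series of $h^{-(m+|\alpha|)/2}\Psi^h_\alpha$ and $h^{-(m+|\alpha|+1)/2}\Psi_\alpha'^{\,h}$.
3. If $\hat p_0\le0$, return $\emptyset$. Otherwise solve the triangular system
$$\hat q_\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta\,\hat b_\beta\,\hat p_{\alpha-\beta},\qquad|\alpha|\le k. \tag{7}$$
4. Collect the genes $j\in\mathbf U$ such that $|\hat b_\alpha|\ge\gamma/2$ for some $\alpha$ involving $j$. Return this set if it has at most $d$ elements, and $\emptyset$ otherwise.

This procedure is reliable only when $\mathbf U$ contains all the parents. We cannot tell when that happens, but it is enough to carry the current answer into every later call.

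---

**Algorithm 1** signScan: the parents of gene $i$

$\mathbf P:=\emptyset$

**for** each set $\mathbf U$ of $d$ genes other than $i$ **do**

$\qquad\mathbf P:=\mathrm{Prune}_i(\mathbf P\cup\mathbf U)$

**end for**

**return** $\mathbf P$

---

**Theorem 1.** *There are constants $c_0,C_0>0$, depending only on $d,k,\varepsilon,\mathbf L,\lambda,R$, with the following property. Suppose that Assumptions 1–5 hold, $0<\eta<1$, and*

$$h=c_0\,\gamma^{\varepsilon/(2d+k+2)},\qquad N\ge C_0\,\gamma^{-2-\varepsilon}\log(n/\eta).$$

*Then, with probability at least $1-\eta$, signScan returns $\mathbf{Pa}_i$ for every gene $i$. It reads $Q+1$ time points of each series, all in $[1,2]$, and uses $O(n^{d+1}N)$ operations in total.*

*Proof.* Fix $i$ and a set $\mathbf U\supseteq\mathbf{Pa}_i$ with $|\mathbf U|\le2d$. Let $p_\alpha$ and $q_\alpha$ be the averages over the series of $\partial^\alpha\rho_1(0)$ and $\partial^\alpha\rho_{b_i}(0)$. Since $b_i$ is a function of $X_A$, we have $\rho_{b_i}=b_i\rho_1$ in every series. By Leibniz's rule, the system (7) with inputs $p,q$ has the solution $\partial^\beta b_i(0)$.

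By Proposition 3, $p_0\ge c$ and $|p_\alpha|,|q_\alpha|\le C$. The solution of (7) is a polynomial in the inputs and $1/p_0$. Hence there is a constant $c_1$ such that input errors of at most $2c_1\gamma$ change each $\hat b_\beta$ by less than $\gamma/2$. In that case $\mathrm{Prune}_i(\mathbf U)=\mathbf{Pa}_i$. Indeed, every parent passes step 4 by Assumption 5, and all derivatives involving another member of $\mathbf U$ vanish.

We now bound the input errors. Since $m+|\alpha|+1\le\nu$, equation (6) bounds the bias of each $\hat p_\alpha$ and $\hat q_\alpha$ by

$$Ch^{(K+1-\nu)/2}\le Ch^{\nu/\varepsilon}=Cc_0^{\nu/\varepsilon}\gamma .$$

Choose $c_0$ so that this is at most $c_1\gamma$, Proposition 4 applies, and $Qh\le1$. Each estimate is an average of $N$ independent terms bounded by $Ch^{-\nu/2}$. By Hoeffding's inequality, it deviates from its mean by more than $c_1\gamma$ with probability at most

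$$2\exp(-cNh^\nu\gamma^2)=2\exp(-cc_0^\nu N\gamma^{2+\varepsilon}).$$

There are at most $Cn^{2d+1}$ estimates over all $i$ and $\mathbf U$. For large $C_0$, with probability at least $1-\eta$, we thus have $\mathrm{Prune}_i(\mathbf U)=\mathbf{Pa}_i$ simultaneously for all $i$ and all $\mathbf U\supseteq\mathbf{Pa}_i$ of size at most $2d$.

Consider the scan on this event. Always $|\mathbf P|\le d$, so every argument has size at most $2d$. At some step $\mathbf U\supseteq\mathbf{Pa}_i$, and $\mathbf P$ becomes $\mathbf{Pa}_i$. Every later argument contains $\mathbf{Pa}_i$, so $\mathbf P$ never changes again.

Finally, there are $n\binom{n-1}d$ calls, each costing $O(N)$. $\square$

The guarantee for a gene uses no data on genes outside the sets scanned. It therefore survives if some genes are unrecorded, provided that this gene and its parents are among at least $d+1$ recorded ones.

For analytic regulation functions, a regulation that acts anywhere in a bounded range is automatically detectable at the thresholds. This covers, for example, linear degradation together with sums and products of logistic functions with bounded coefficients.

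**Corollary 1.** *Keep Assumptions 1, 3 and 4, and replace Assumptions 2 and 5 by the following.*

- *Each $b_i$ extends holomorphically to the strip $\{|\operatorname{Im}z|_\infty<\varrho\}$, its first derivatives are bounded by $L$ there, and $|b_i(0)|\le L$.*
- *For each $j\in\mathbf{Pa}_i$, we have $|\partial_jb_i|\ge\gamma_0>0$ somewhere in $[-R,R]^n$.*

*Then signScan recovers the network with probability at least $1-\eta$ from $N=O(\log(n/\eta))$ series, in time $O(n^{d+1}N)$. The spacing, the number of time points and the constants depend only on $d,L,\varrho,\lambda,R,\gamma_0$.*

*Proof.* Cauchy's estimates give Assumption 2. Consider the holomorphic functions of $d+1$ variables that are bounded by $L$ on the strip and reach $\gamma_0$ in absolute value on $[-R,R]^{d+1}$. We claim that, for some $k$, each of them has a derivative at 0 of order less than $k$ and size at least $1/k$. Otherwise, Montel's theorem would give a limit function whose Taylor series at 0 vanishes but which is nonzero on the box. This is impossible. Applying the claim to $\partial_jb_i$ gives Assumption 5 with $\gamma=1/k$. Now use Theorem 1 with $\varepsilon=1$. $\square$

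For bounded drifts, one trajectory can replace the independent series. No mixing condition is needed.

**Corollary 2.** *Keep Assumptions 1–3 and 5, and suppose that $|b_j|\le L_0$ everywhere. Cut one trajectory, with any initial state, into $N$ consecutive series of duration 2. Let $\mathcal E$ be the event that each gene lies in $[-R,R]$ at the start of all but at most $N/(4d+2)$ of them. With $h$ and $N$ as in Theorem 1, for suitable constants, the probability that $\mathcal E$ holds and signScan errs is at most $\eta$.*

*Proof.* Condition each series on the past. Propositions 3 and 4 used (4) for three purposes: to bound the $f_w$ and their derivatives, to bound $M$, and to choose $R'$. For bounded drifts, the first two bounds hold from every initial state. The choice of $R'$ requires only $X_A(0)\in[-R,R]^m$. On $\mathcal E$, this holds for at least half of the series, so $p_0\ge c$. The proof of Theorem 1 now applies to the conditional densities, with Azuma's inequality in place of Hoeffding's. $\square$

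### 3.4 Complexity lower bounds

We next show that neither resource can be greatly reduced, even without discretization. In the *$d$-sparse noisy parity problem*, each example is a uniform vector in $\{\pm1\}^{n-1}$ with a label. The label is the product of $d$ unknown coordinates, flipped with probability $1/4$. The best known algorithms take time $n^{\Theta(d)}$ [Val15]. This problem is a standard source of hardness for graphical models; see [GMM24].

**Theorem 2.** *Both statements hold even if the learner sees the continuous levels.*

*(a) Let $L_1\ge1$ and $n\ge6$. A learner that observes $N$ whole paths on $[0,2]$, and recovers every network satisfying Assumptions 1–5 with probability at least $1/2$, needs*

$$N\ge\frac1{2\gamma^2}\log\frac{n-1}4 .$$

*(b) For each $d$ there are $\mathbf L$ and $\gamma$, depending only on $d$, such that $d$-sparse noisy parity reduces to network recovery with $k=1$, $\lambda=1$ and $R=2$. The reduction uses one example per series and $O(n)$ operations and Gaussian random numbers per time point.*

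*Proof.* (a) For $j=2,\dots,n$, take $b_1=\gamma x_j$, all other drifts zero, $\Sigma=I$ and $X(0)=0$. The relative entropy of one path with respect to Wiener measure is $\frac12\gamma^2\int_0^2t\,dt=\gamma^2$. So the data carry at most $N\gamma^2$ nats about a uniformly chosen $j$. Fano's inequality gives $N\gamma^2+\log2\ge\frac12\log(n-1)$.

(b) Append the label to an example, obtaining $v\in\{\pm1\}^n$. Its law is $2^{-n}(1+\frac12\prod_{l\in\mathbf S}v_l)$, where $\mathbf S$ consists of the label and the $d$ unknown coordinates. Simulate $X'(t)=tv+B(t)$, with $B$ a standard Brownian motion. On $[0,t]$, this process has density $e^{-nt/2}g(X'(t))$ with respect to Wiener measure, where

$$g(x)=(1+\Theta(x))\prod_{l=1}^n\cosh x_l,\qquad\Theta(x)=\frac12\prod_{l\in\mathbf S}\tanh x_l .$$

By Girsanov's theorem, $X'$ has the law of (1) with drift $\nabla\log g$ and $\Sigma=I$. Since $1+\Theta\ge1/2$, each drift and its derivatives are bounded in terms of $d$. Genes outside $\mathbf S$ have no parents. For distinct $i,j\in\mathbf S$,

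$$\partial_i\partial_j\log g=\frac{\Theta}{(1+\Theta)^2}\cdot\frac{4}{\sinh2x_i\,\sinh2x_j}.$$

At $x=(1,\dots,1)$ this is a positive number depending only on $d$. Hence $X=X'-(1,\dots,1)$ satisfies the assumptions, and its network reveals $\mathbf S$. $\square$

So the exponent of $n$ must grow with $d$, unless sparse noisy parity can be solved in time $n^{o(d)}$.

### 3.5 An explicit implementation

Proposition 1 does not bound the size of its probes. For $k=1$, three small probes can be used instead, at the price of a worse power of $\gamma$. Write $y_0,y_1,y_2$ for the signs at times $0,1,2$, and put

$$\Psi_0=\sqrt{\pi/2}\;\mathbf 1\{y_0\ne y_1\},\qquad \Psi_1=2\pi\,(\mathbf 1_{+-+}-\mathbf 1_{-+-}),\qquad \Psi_0'=\tfrac12(y_1-y_0)+\tfrac12\Psi_1 .$$

In Prune we use only $\alpha=0$ and the unit vectors of the genes $j\in\mathbf U$. System (7) then reads

$$\hat b_j=\frac{\hat q_j\,\hat p_0-\hat q_0\,\hat p_j}{\hat p_0^{\,2}} .$$

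**Proposition 5.** *For $k=1$ and these probes, Theorem 1 holds with $2d+4$ time points per series, $h=c_0\gamma$ and $N\ge C_0\gamma^{-2d-5}\log(n/\eta)$.*

*Proof.* By (2), $F(x)=1+x_0(\xi-a_1)+x_Ta_1$ up to terms of weight at least 2. Reflecting the path shows that the symbol of $\Psi_0$ has only even weights, and that those of $\Psi_1$ and $\Psi_0'$ have only odd weights.

Given the increment $z=x_1-x_0$, the sign changes exactly when $x_0$ lies between $-z$ and $0$. As $\mathbb E|z|=\sqrt{2/\pi}$, the leading term of $\operatorname{sym}\Psi_0$ is 1. For the test $\frac12(y_1-y_0)$, the integrals of $x_0$ and $x_1$ are $-z^2/2$ and $z^2/2$. Its leading term is therefore $a_1-\frac12\xi$.

Let $\psi(u)=\mathbb E(z-u)_+$, so that $-\psi'(u)=\mathbb P(z>u)$. Condition on the middle value $x_1=-u$. The integral of $x_0$ over the pattern $+-+$, and likewise that of $x_2$, is

$$-\int_0^\infty\psi\psi'\,du=\frac{\psi(0)^2}2=\frac1{4\pi}.$$

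The pattern $-+-$ gives the negative of this. So $\operatorname{sym}\Psi_1$ has leading term $\xi$, and $\operatorname{sym}\Psi_0'$ has leading term $a_1$.

By Proposition 2, the identities (3) hold up to terms whose weight is larger by at least 2. By Propositions 3 and 4, each estimate then has bias $O(h)$. Its terms are bounded by $Ch^{-(2d+3)/2}$, and the total length of the tests is at most $m+2\le2d+3$. The rest of the proof of Theorem 1 is unchanged. $\square$

**Example 3:** With max-fan-in $d=3$, this version reads ten time points per series and runs in time $O(n^4N)$. That is also the cost of scoring all parent sets of size three.

## 4 Conclusion

We have studied whether the network of a continuous gene system can be learned after its expression levels are discretized. Global optimization of a DBN score can converge to a false network. For sparse smooth diffusions with non-degenerate additive noise and detectable regulations, signed counts of bit patterns recover the true one. The running time is that of an exhaustive parent search, and the number of series is optimal in $n$ and $\gamma$ up to a factor $\gamma^{-\varepsilon}$.

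The results are theoretical, and we report no experiments. The constants are not explicit and are likely to be large, since the tests use windows in which up to $2d+1$ genes cross their thresholds. The spacing must be small relative to the dynamics, although it does not shrink with $n$. Measurement error is not treated. Noise-free systems, such as the S-system used in [VCCW11], are not covered, and Example 2 shows that they would need further assumptions. It remains open whether Corollary 1 holds with a sample size polynomial in $1/\gamma_0$.

## Bibliography

[AM04] S. Albeverio and C. Marinelli. On the reconstruction of the drift of a diffusion from transition probabilities which are partially observed in space. arXiv:math/0411008, 2004.

[BC09] A. Bain and D. Crisan. *Fundamentals of Stochastic Filtering*. Springer, 2009.

[BIM10] J. Bento, M. Ibrahimi, and A. Montanari. Learning networks of stochastic differential equations. In *NIPS*, 2010.

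[Bis81] J.-M. Bismut. Martingales, the Malliavin calculus and hypoellipticity under general Hörmander's conditions. *Z. Wahrsch. Verw. Gebiete*, 56:469–505, 1981.

[BMS13] G. Bresler, E. Mossel, and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.*, 42(2):563–578, 2013.

[dC06] L. M. de Campos. A scoring function for learning Bayesian networks based on mutual information and conditional independence tests. *J. Mach. Learn. Res.*, 7:2149–2187, 2006.

[DLP23] M.-C. Düker, R. Lund, and V. Pipiras. High-dimensional latent Gaussian count time series: concentration results for autocovariances and applications. arXiv:2301.00491, 2023.

[Doj06] N. Dojer. Learning Bayesian networks does not have to be NP-hard. In *MFCS*, pages 305–314, 2006.

[FMR98] N. Friedman, K. Murphy, and S. Russell. Learning the structure of dynamic probabilistic networks. In *UAI*, 1998.

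[GMM24] J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.

[Kun90] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[KW82] S. Kotani and S. Watanabe. Krein's spectral theory of strings and generalized diffusion processes. In *Functional Analysis in Markov Processes*, Lecture Notes in Mathematics 923, pages 235–259. Springer, 1982.

[LV04] T. Lyons and N. Victoir. Cubature on Wiener space. *Proc. R. Soc. Lond. A*, 460:169–198, 2004.

[NR20] R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.*, 48(3):1383–1408, 2020.

[Reu93] C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.

[Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2):13, 2015.

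[VCCW11] N. X. Vinh, M. Chetty, R. Coppel, and P. P. Wangikar. A polynomial time algorithm for learning globally optimal dynamic Bayesian network and its applications in genetic network reconstruction. Technical Report FIT-GSIT TR.1101, Monash University, 2011.

[VM66] J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proc. IEEE*, 54(1):2–19, 1966.

[YSW+04] J. Yu, V. A. Smith, P. P. Wang, A. J. Hartemink, and E. D. Jarvis. Advances to Bayesian network inference for generating causal networks from observational biological data. *Bioinformatics*, 20(18):3594–3603, 2004.
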